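# Knapsack Problems with Sigmoid Utilities: Lower Bounds on the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations are needed to approximate the knapsack problem with $N$ black-box sigmoid utilities. Let the resource be one, the optimal value at least one, and the utilities $\Lambda$-Lipschitz. For $\epsilon\le10^{-4}$ and $96\le\Lambda\le2^{1/\epsilon}$, we prove that a factor $1+\epsilon$ requires
$$\Omega\big(N\sqrt{(\log\Lambda)/\epsilon}+N\log\log N\big)$$
evaluations, even with randomization and derivatives. A deterministic algorithm matches this bound. In the same range, the first term alone is tight if the pseudo-inverse of each derivative can also be queried. With evaluations only, the second term is needed for every constant factor $\rho$ once $\Lambda\ge48\rho$, and $2$ is the best factor attainable at a cost independent of $\Lambda$. The constant-factor lower bound extends to the generalized assignment problem with at most $\sqrt N$ bins.

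*Keywords:* sigmoid utility, knapsack problem, generalized assignment problem, query complexity, lower bounds

## 1. Introduction

An automated aid that divides an operator's time among decision tasks must know how the accuracy on each task grows with time. These curves are typically sigmoid, that is, first convex and then concave. Without a trusted parametric model, each point on a curve has to be obtained separately, for instance by simulation. The number of points is then a major cost of planning.

Srivastava and Bullo [1] model such situations by the knapsack problem (KP) and the generalized assignment problem (GAP) with sigmoid utilities. For $N$ items and $M$ bins, they state a factor $2+\epsilon$ in $O(N^2)$ time for the KP and a factor $3+\epsilon$ in $O(N^2M)$ time for the GAP. These running times treat each utility and the pseudo-inverse of its derivative as unit-cost black boxes. They also assume that certain univariate searches take a constant number of steps. We ask how far any algorithm can reduce the number of calls to these black boxes.

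Ağralı and Geunes [2] prove that the KP with sigmoid utilities is NP-hard and give an approximation scheme for discrete allocations. Udell and Boyd [3] use branch and bound, and Fravel et al. [4] treat identical antisymmetric utilities. For concave utilities, Frederickson and Johnson [5] and Hochbaum [6, 7] obtain bounds that are linear in $N$ and logarithmic in the accuracy, along with lower bounds in comparison models. For monotone utilities and integer allocations, sampling at geometrically spaced utility levels gives approximation schemes that use $N/\epsilon$ evaluations up to logarithmic factors [8, 9]. Nisan and Segal [10] prove a lower bound of order $1/\epsilon$ for two general monotone utilities. We know of no earlier lower bound for approximating the sigmoid case that is superlinear in $N$ or polynomial in $1/\epsilon$.

This paper makes four contributions. Below, $\Lambda$ is the Lipschitz constant after the normalization of Section 3.1.

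First, for $\epsilon\le10^{-4}$ and $96\le\Lambda\le2^{1/\epsilon}$, a factor $1+\epsilon$ costs $\Theta(N\sqrt{(\log\Lambda)/\epsilon})$ queries with the black boxes of [1]. Without the pseudo-inverse, the cost is $\Theta(N\sqrt{(\log\Lambda)/\epsilon}+N\log\log N)$.

Second, without the pseudo-inverse, every constant factor $\rho$ requires $\Omega(N\log\log N)$ evaluations once $\Lambda\ge48\rho$. In contrast, $O(N)$ evaluations give a factor $2$ if the utilities are all convex or all concave.

Third, $O(N\log\log N)$ evaluations give a factor $2$ whatever the value of $\Lambda$. No number of evaluations that depends only on $N$ gives a smaller factor.

Fourth, for $M\le\sqrt N$, fixed $\rho\ge3$ and $\Lambda\ge48\rho$, a factor $\rho$ for the GAP costs $\Theta(NM\log\log N)$ evaluations.

Several of our tools are borrowed. Hiding a local perturbation is standard in oracle complexity [11], and pairing a utility with its complement comes from [10]. Our algorithm adapts the elimination idea of [5] and the sandwich approximation of convex functions [12]. The upper bound for the GAP follows Cohen et al. [13].

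Section 2 describes the utilities and the queries. Sections 3 and 4 treat the KP and the GAP, and Section 5 lists what remains open. The lemmas behind the algorithm are proved in the Appendix.

## 2. Sigmoid Functions and Queries

This section fixes the model and records one property of sigmoid functions.

### 2.1. Sigmoid functions

A *sigmoid function* is a non-decreasing Lipschitz function $f:[0,1]\to\mathbb R$ with $f(0)=0$ that is convex on $[0,c]$ and concave on $[c,1]$ for some $c\in[0,1]$. As in [1, Remark 1], it need not be smooth. We set $f(t)=0$ for $t<0$ and $f(t)=f(1)$ for $t>1$. The right derivative $f'$ is non-decreasing before $c$ and non-increasing from $c$ on. Hence
$$f'(t)\ge\min\{f'(s),f'(u)\}\quad\text{whenever } s<t<u.\tag{1}$$

We write $x^+=\max\{x,0\}$. The logarithm $\log$ is binary, and $\log\log N$ stands for $\max\{1,\log\log N\}$.

### 2.2. Queries

An *evaluation* specifies a utility $f$ and a point $t$. Our algorithms use only the exact value $f(t)$. Our lower bounds allow the answer to be the germ of $f$ at $t$, that is, everything determined by arbitrarily small neighborhoods of $t$. This includes all one-sided derivatives.

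An *inverse query* specifies $f$ and $\alpha>0$. It returns
$$f^\dagger(\alpha)=\sup\{t\ge0\mid f'(t)\ge\alpha\},\qquad \sup\emptyset=0.$$
This is the pseudo-inverse of [1], written so that it also applies to non-smooth functions.

### 2.3. The tangent through the origin

**Lemma 1 (*Tangent point*).** *Every sigmoid function $f$ has a point $\tau\in[0,1]$ such that*

(i). *$f(t)/t$ is non-decreasing on $(0,\tau]$ and strictly decreasing on $[\tau,1]\setminus\{0\}$;*

(ii). *for every $x\ge\tau$,*
$$f(t)\le f(x)+f'(x)(t-x)\quad\text{for all }t\ge0.\tag{2}$$

*Proof.* If $f\equiv0$, take $\tau=1$. Otherwise let $\varphi(t)=f(t)-tf'(t)$. This function is non-positive on $[0,c)$, non-decreasing and right-continuous on $[c,\infty)$, and positive at $1$. Put $\tau=\inf\{t\ge0\mid\varphi(t)>0\}$, so that $c\le\tau\le1$.

The right derivative of $f(t)/t$ is $-\varphi(t)/t^2$, which gives (i). For $x\ge\tau$, inequality (2) holds on $[c,\infty)$ by concavity, and at $t=0$ because $\varphi(x)\ge0$. Convexity then gives it on $[0,c]$. □

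## 3. Knapsack Problem with Sigmoid Utilities

We define the query complexity of the KP, prove three lower bounds, and then give an algorithm that meets them.

### 3.1. KP with Sigmoid Utilities: Problem Description

Given sigmoid functions $f_1,\dots,f_N$, let
$$\mathrm{OPT}=\max\Big\{\sum_{i=1}^N f_i(t_i)\ \Big|\ \boldsymbol t\ge0,\ \sum_{i=1}^N t_i\le1\Big\}.$$
We consider instances in which every $f_i$ is $\Lambda$-Lipschitz and $\mathrm{OPT}\ge1$. Any non-trivial instance of [1] can be put in this form with $2N$ evaluations: rescale the resource, subtract $f_i(0)$ from $f_i$, and divide all utilities by the largest resulting $f_i(1)$. An approximation factor for the new instance also holds for the original one.

An algorithm *achieves the factor* $\rho$ if, on every such instance, it returns a feasible allocation whose value is at least $\mathrm{OPT}/\rho$ with probability at least $2/3$. Let $Q(N,\Lambda,\rho)$ be the least worst-case number of evaluations made by such an algorithm. Let $Q^\dagger(N,\Lambda,\rho)$ be the least total number of queries when inverse queries are also allowed. Computation between queries is free, so the lower bounds need no complexity assumption.

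For any distribution of instances, some fixing of the algorithm's random bits succeeds with probability at least $2/3$. In the lower bounds we may therefore take the instance to be random and the algorithm to be deterministic.

### 3.2. KP with Sigmoid Utilities: Lower Bounds

The first construction hides a small gain in the convex part of one utility, where inverse queries cannot see it.

**Proposition 2 (*Cost of accuracy*).** *If $N\ge2$, $0<\epsilon\le10^{-4}$ and $96\le\Lambda\le2^{1/\epsilon}$, then*
$$Q^\dagger(N,\Lambda,1+\epsilon)=\Omega\big(N\sqrt{(\log\Lambda)/\epsilon}\big).$$

*Proof.* Put $L=\ln(\Lambda/3)$, $n=\lfloor\sqrt{L/\epsilon}/12\rfloor$ and $\theta=e^{L/(2n)}$. Since $3\le L\le1/\epsilon$, we have $14\le n\le1/(12\epsilon)$.

Let $g$ be the convex function that vanishes on an initial interval and then rises to $g(1)=1$ along $2n+1$ linear pieces. Each piece rises by $1/(2n+1)$, and the slopes are $3,3\theta,\dots,3\theta^{2n}=\Lambda$. The pieces have total length at most $1/3$, so $g=0$ on $[0,2/3]$.

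Join the first $2n$ pieces in consecutive pairs, and call the resulting closed intervals $C_1,\dots,C_n$. Let $g_j$ be obtained by replacing $g$ by its chord on $C_j$. Then $g_j$ is convex and has the same last piece as $g$, so $g_j^\dagger=g^\dagger$. At the breakpoint inside $C_j$,
$$g_j-g=\frac1{2n+1}\cdot\frac{\theta-1}{\theta+1}=\frac{\tanh(L/(4n))}{2n+1}\ge\min\Big\{\frac{L}{24n^2},\frac1{6n}\Big\}\ge2\epsilon,$$
where we used $\tanh x\ge\frac12\min\{x,1\}$.

The *base instance* has the concave utility $f_1(t)=1-g(1-t)$, and $f_2=\dots=f_N=g$. At most one of the items $2,\dots,N$ can have positive utility, so its optimal value is $1$.

Choose $(i,j)$ uniformly from $\{2,\dots,N\}\times\{1,\dots,n\}$ and replace $f_i$ by $g_j$. Now $\mathrm{OPT}\ge1+2\epsilon$. A successful allocation has value above $1$, so $t_i$ must lie in the interior of $C_j$. A feasible allocation has this property for at most one pair $(i,j)$.

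Run a deterministic algorithm with at most $q$ queries on the base instance. Each answer would change for at most two pairs $(i,j)$. For all other pairs the output is the same as on the base instance. Thus the algorithm succeeds for at most $2q+1$ pairs, and $2q+1\ge\frac23(N-1)n$. □

The second construction forces a binary search over time scales for a constant fraction of the items, although $\Lambda$ is constant. Fix $\rho\ge1$, let $\Lambda=48\rho$, and let $N\to\infty$. Put $S=\lfloor\sqrt{\log N}\rfloor$ and $k=\lfloor\frac12\log S\rfloor$, so that $k=\Theta(\log\log N)$. For $s\in\{1,\dots,S\}$ define
$$d_s=(2S\Lambda)^{-s},\qquad a_s=\frac{d_s}{S\Lambda},\qquad p_s=\frac1{2Na_s}.$$
The *windows* $W_s=[a_s,d_s]$ are disjoint, because $d_{s+1}=a_s/2$. Moreover $a_1\to0$ and $a_S=N^{-o(1)}$. In particular, $p_s\le N^{-3/4}$ for large $N$.

Let $\gamma(t)=t+\frac1S\sum_{s=1}^S\min\{t,d_s\}$, so that $t\le\gamma(t)\le2t$. For $b\in\{0,1\}$ and $t\in[0,1]$ set
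$$f_{s,b}(t)=\min\Big\{\Lambda(t-a_s)^+,\ \gamma(t)+\frac bS(d_s-t)^+\Big\}.$$
Taking $b=1$ replaces the term $\min\{t,d_s\}$ of $\gamma$ by the constant $d_s$. The second argument of the minimum is therefore concave and non-decreasing for both values of $b$. Thus $f_{s,b}$ is a $\Lambda$-Lipschitz sigmoid function with $c=a_s$.

For $t\ge2a_s$ we have $\Lambda(t-a_s)\ge2t$. Hence $f_{s,b}$ equals $0$ to the left of $W_s$ and $\gamma$ to the right of $W_s$. In particular $f_{s,b}(1)\ge1$. Since $d_s/S=\Lambda a_s$, we also have
$$f_{s,1}(2a_s)=\Lambda a_s,\qquad f_{s,b}(t)\le2t+b\,\Lambda a_s\mathbf 1(t>a_s).\tag{3}$$

A *random utility* is $f_{s,b}$, where $s$ is uniform and, given $s$, the bit $b$ equals $1$ with probability $p_s$. The next lemma has a parameter $M$ so that it can be reused for the GAP.

**Lemma 3 (*Hidden windows*).** *Suppose an algorithm makes at most $q$ evaluations of $NM$ independent random utilities and then allocates at most $M$ units of resource among them. Its expected total utility is at most*
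$$(2+o(1))M+\frac{\Lambda q}{2Nk},$$
*where the term $o(1)$ does not depend on $M$ or $q$.*

*Proof.* We may assume that the algorithm is deterministic. Let utility $e$ have parameters $(s_e,b_e)$ and allocation $t_e$. Call $e$ *opened* if it is evaluated at a point of its own window. By (3), the total utility is at most $2M+\sum_eZ_e$, where $Z_e=b_e\Lambda a_{s_e}\mathbf 1(t_e>a_{s_e})$.

Condition on $s_e$ and on all other utilities. The runs with $b_e=0$ and $b_e=1$ agree until $e$ is opened. So whether $e$ is opened does not depend on $b_e$, and if it is not opened, neither does $t_e$. If $e$ is opened, the conditional mean of $Z_e$ is at most $p_{s_e}\Lambda a_{s_e}=\Lambda/(2N)$. Otherwise it is at most $\Lambda N^{-3/4}t_e$. Therefore
$$\mathbb E\sum_eZ_e\le\Lambda N^{-3/4}M+\frac{\Lambda}{2N}\,\mathbb E[\text{number of opened utilities}].\tag{4}$$

Now condition only on the utilities other than $e$. An evaluation of $e$ outside its window has two possible answers, the germ of $0$ and the germ of $\gamma$. Hence, up to and including the opening, the first $k$ evaluations of $e$ lie in a fixed set of at most $1+2+\dots+2^{k-1}$ points. These points meet fewer than $2^k$ windows. The probability that $e$ is opened by one of its first $k$ evaluations is thus at most $2^k/S\le S^{-1/2}$.

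At most $q/k$ utilities are evaluated more than $k$ times. The expected number of opened utilities is therefore at most $NMS^{-1/2}+q/k$. Substitution in (4) proves the lemma. □

**Proposition 4 (*Cost of a constant factor*).** *For fixed $\rho\ge1$, all sufficiently large $N$, and all $\Lambda\ge48\rho$,*
$$Q(N,\Lambda,\rho)=\Omega(\rho^{-1}N\log\log N).$$

*Proof.* It suffices to take $\Lambda=48\rho$. Draw $N$ independent random utilities and let $Y=\sum_i2a_{s_i}b_i$. The terms are independent, lie in $[0,2a_1]$, and have mean $1/N$. So $\mathbb EY=1$ and $\operatorname{Var}Y\le2a_1=o(1)$. By Chebyshev's inequality, $Y\ge1/2$ with probability $1-o(1)$.

In that event, some set of items with $b_i=1$ has $\sum 2a_{s_i}\in[1/2,1]$. Allocating $2a_{s_i}$ to each of them gives $\mathrm{OPT}\ge\Lambda/4$, by (3). An algorithm that achieves the factor $\rho$ therefore has expected value at least $(\frac23-o(1))\Lambda/(4\rho)=8-o(1)$. Lemma 3 with $M=1$ gives $q=\Omega(Nk/\Lambda)$. □

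The third bound is a counting argument in the spirit of [6]. It shows that factors below $2$ must pay for steepness.

**Proposition 5 (*Cost of steepness*).** *If $2\le n\le N$, $\Lambda\ge16n^2$ and $\rho<n/(n-1)$, then $Q(N,\Lambda,\rho)=\Omega(n\log\Lambda)$.*

*Proof.* Let $m=2\lfloor\Lambda/2\rfloor$. Choose uniformly a vector of positive even integers $(k_1,\dots,k_n)$ with sum $m$. The number of choices is
$$\binom{m/2-1}{n-1}\ge\Big(\frac{\Lambda}{4n}\Big)^{n-1}\ge\Lambda^{(n-1)/2}.$$
Set $f_i(t)=\min\{1,(mt-k_i+1)^+\}$ for $i\le n$, and $f_i=0$ for $i>n$. Then $\mathrm{OPT}=n$.

A successful allocation has value above $n-1$, which forces $\sum_{i\le n}(k_i-mt_i)^+<1$. Feasibility then gives $\sum_{i\le n}(mt_i-k_i)^+<1$. Hence $|mt_i-k_i|<1$ for each $i\le n$, and the output determines the even integers $k_i$.

An evaluation of $f_i$ at a given $t$ has at most three possible answers: the germ is constantly $0$, it is constantly $1$, or $mt\in[k_i-1,k_i]$, which determines $k_i$. A deterministic algorithm with $q$ evaluations thus has at most $3^q$ outputs. It follows that $3^q\ge\frac23\Lambda^{(n-1)/2}$. □

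### 3.3. KP with Sigmoid Utilities: Approximation Algorithm

An allocation may lie at any of about $\log N$ dyadic scales. To meet the lower bounds, we can afford to examine only $O(1)$ scales per item on average. Let $X=\{1,\frac12,\dots,2^{-\lceil\log N\rceil}\}$. Throughout, $0<\epsilon\le10^{-4}$ and $\Lambda\ge96$.

**Definition 1 (*Anchors and scales*).** Let $\eta\in\{0,\epsilon\}$. A point $w\in[0,1]$ is an *$\eta$-anchor* of $f$ if

(i). inequality (2) holds for every $x\ge w$; and

(ii). there is a continuous $\hat f$ with $(1-\eta)f(t)-\eta t\le\hat f(t)\le f(t)$ on $[0,1]$ such that $\hat f(t)/t$ is non-decreasing on $(0,w]$.

An *$\eta$-scale* of $f$ is a point $z\in X$ with $w\le z\le4w+1/N$ for some $\eta$-anchor $w$.

**Lemma 6 (*Finding a scale*).** *A $0$-scale of any sigmoid function can be found with $O(\log\log N)$ evaluations. An $\epsilon$-scale of a $\Lambda$-Lipschitz sigmoid function can be found with $O(\log(1/\epsilon)+\log\log\Lambda)$ evaluations and inverse queries.*

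**Lemma 7 (*Sampling at one scale*).** *Let $f$ be a $\Lambda$-Lipschitz sigmoid function and let $y>0$. With $O(\sqrt{(\log\Lambda)/\epsilon}+\log\Lambda)$ evaluations, one can divide $[0,y]$ into closed intervals and find on each an affine function $\ell$ with*
$$0\le f-\ell\le\epsilon\,(f(3y)+y).$$

Both lemmas are proved in the Appendix. Algorithm 1 combines them with an elimination step. Its coarse version gives the factor $2$, and its fine version gives the factor $1+O(\epsilon)$.

> **Algorithm 1:** *KP with Sigmoid Utilities: Few Queries*
>
> **Input:** query access to $f_1,\dots,f_N$, and $\epsilon$. **Output:** a feasible allocation.
>
> *% locate one scale for each item*
>
> 1. Find an $\eta$-scale $z_i$ of each $f_i$ by Lemma 6. Here $\eta=0$ unless inverse queries are used.
>
> *% eliminate items from larger scales*
>
> 2. For each $x\in X$ in increasing order, let $A_x$ consist of the items with $z_i=x$ and the survivors of the previous round. The survivors of round $x$ are the $\min\{|A_x|,1/x\}$ items of $A_x$ with the largest $f_i(2x)-f_i(x)$.
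>
> *% sample*
>
> 3. For each $x\in X$ and $i\in A_x$, either evaluate $f_i$ at the multiples of $x/20$ in $[0,4x]$ (coarse version), or apply Lemma 7 with $y=4x$ (fine version).
>
> *% optimize without further queries*
>
> 4. Let $L_i(t)$ be the largest sampled value or affine minorant that step 3 supplies at $t$, or $0$ if there is none. Return a feasible allocation that maximizes $\sum_iL_i(t_i)$.

The number of pairs examined in steps 2 and 3 is
$$\sum_{x\in X}|A_x|\le N+\sum_{x\in X}\frac1x\le5N.\tag{5}$$
The next lemma shows that these pairs suffice.

**Lemma 8 (*Few scales suffice*).** *There is a feasible allocation $\boldsymbol t$ of value at least $(1-2\eta)\mathrm{OPT}$, with support $P$, and there are $y_i\in X$ for $i\in P$, such that*
$$i\in A_{y_i},\qquad t_i\le4y_i,\qquad\sum_{i\in P}y_i\le10.$$
*For $\eta=0$, the assumption $\mathrm{OPT}\ge1$ is not needed.*

The proof is in the Appendix. We can now state the main result.

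**Theorem 9 (*Query complexity of the KP with sigmoid utilities*).** *Let $N\ge2$, $\Lambda\ge96$ and $0<\epsilon\le10^{-4}$.*

(i). *If $\min\{N,\log\Lambda\}\le1/\epsilon$, then*
$$Q(N,\Lambda,1+\epsilon)=\Theta\Big(N\Big(\sqrt{\frac{\log\Lambda}{\epsilon}}+\log\Lambda+\log\log N\Big)\Big).$$
*The upper bound holds without this condition.*

(ii). *If $\log\Lambda\le1/\epsilon$, then $Q^\dagger(N,\Lambda,1+\epsilon)=\Theta\big(N\sqrt{(\log\Lambda)/\epsilon}\big)$.*

(iii). *For fixed $\rho\ge2$ and $N\to\infty$, $Q(N,\Lambda,\rho)=\Theta(N\log\log N)$, uniformly in $\Lambda\ge48\rho$. For $\rho<2$, $Q(N,\Lambda,\rho)=\Omega(\log\Lambda)$.*

*The constants in (i) and (ii) are absolute. All upper bounds are attained by deterministic algorithms.*

*Proof.* We begin with the lower bounds. Statement (ii) uses Proposition 2. Statement (iii) uses Proposition 4, and Proposition 5 with $n=2$.

In (i), suppose first that $\log\Lambda\le1/\epsilon$. Then the first term dominates the second, and Proposition 2 supplies it because $Q\ge Q^\dagger$. Otherwise the second term dominates the first, and $N\le1/\epsilon$. Then $\Lambda>2^{1/\epsilon}\ge16N^2$ and $1+\epsilon<N/(N-1)$, so Proposition 5 applies with $n=N$. The third term follows from Proposition 4 with $\rho=2$ when $N$ is large, and is absorbed by the other terms when $N$ is bounded.

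For the upper bounds, the query counts follow from (5) and Lemmas 6 and 7. It remains to check the factors. Since $L_i\le f_i$, it suffices to exhibit a feasible allocation with large $\sum_iL_i$. Take $\boldsymbol t$, $P$ and $y_i$ from Lemma 8.

We use a standard packing fact. Numbers in $[0,1]$ with sum at most $\sigma$, where $\sigma\ge1$, can be divided into fewer than $2\sigma$ groups, each of sum at most $1$. To see this, merge groups until every two have combined sum above $1$.

*Coarse version, with $\eta=0$.* Round each $t_i$, $i\in P$, up to a multiple of $y_i/20$. The result is at most $\min\{1,4y_i\}$, since both numbers are such multiples. The rounded allocations are sampled points. Their sum is at most $3/2$, and their total utility is at least $\mathrm{OPT}$. They split into at most two feasible groups, one of which has value at least $\mathrm{OPT}/2$.

*Fine version.* The numbers $\min\{1,12y_i\}$, $i\in P$, have sum at most $120$. The packing fact gives $\sum_{i\in P}f_i(12y_i)\le240\,\mathrm{OPT}$. By Lemma 7,
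$$\sum_{i\in P}L_i(t_i)\ge(1-2\epsilon)\mathrm{OPT}-\epsilon\sum_{i\in P}\big(f_i(12y_i)+4y_i\big)\ge(1-282\epsilon)\mathrm{OPT}.$$
The minorants constructed in the Appendix are non-negative, so the items outside $P$ do not lower this sum. Running the algorithm with $\epsilon/600$ in place of $\epsilon$ gives the factor $1+\epsilon$. □

**Remark 1 (*Convex or concave utilities*).** The point $0$ is a $0$-anchor of every concave utility, and $1$ is a $0$-anchor of every convex utility. For either class, step 1 needs no query, and $O(N)$ evaluations give the factor $2$. The factor $\log\log N$ is caused by the unknown transition from convexity to concavity. □

**Remark 2 (*Running time*).** Step 4 can be approximated efficiently. For each $i$, record the least $t$ at which $L_i$ reaches each level $(\epsilon/N)(1+\epsilon)^j$, $j\ge0$. Then apply Lawler's fully polynomial approximation scheme for the multiple-choice KP [8]. This loses a further factor $1+O(\epsilon)$ and takes a number of arithmetic operations polynomial in $N$, $1/\epsilon$ and $\log\Lambda$. □

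## 4. Generalized Assignment Problem with Sigmoid Utilities

We now show that the cost $\log\log N$ is incurred per item-bin pair.

### 4.1. GAP with Sigmoid Utilities: Problem Description

There are $M$ bins, each with one unit of resource. Each item is assigned to at most one bin. Item $i$ earns $f_{ij}(t)$ if it is assigned to bin $j$ and receives $t$ units there, and the total utility is to be maximized. The $f_{ij}$ are $\Lambda$-Lipschitz sigmoid functions, accessed by evaluations. Approximation factors are defined as in Section 3.1.

### 4.2. GAP with Sigmoid Utilities: Lower and Upper Bounds

**Theorem 10 (*Query complexity of the GAP with sigmoid utilities*).**

(i). *Fix $\rho\ge1$. For sufficiently large $N$, $M\le\sqrt N$ and $\Lambda\ge48\rho$, every randomized algorithm that achieves the factor $\rho$ makes $\Omega(\rho^{-1}NM\log\log N)$ evaluations in the worst case.*

(ii). *For all $M$ and $\Lambda$, a deterministic algorithm achieves the factor $3$ with $O(NM\log\log N)$ evaluations.*

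*Proof.* For (i), take $\Lambda=48\rho$ and let the $f_{ij}$ be independent random utilities. Call item $i$ *reserved* for bin $j$ if $b_{ij}=1$ and $b_{ij'}=0$ for all $j'\ne j$. Let $Y_j$ be the sum of $2a_{s_{ij}}$ over the items reserved for $j$. This is a sum of $N$ independent terms in $[0,2a_1]$. Its mean lies in $[1-MN^{-3/4},1]$, and its variance is at most $2a_1$.

Hence $\mathbb P(Y_j<1/2)=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the bins have $Y_j\ge1/2$. As in Proposition 4, each such bin can earn $\Lambda/4$ from its reserved items. No item is reserved for two bins, so $\mathrm{OPT}\ge M\Lambda/8$. An algorithm that achieves the factor $\rho$ thus has expected value at least $(4-o(1))M$. Lemma 3 gives $q=\Omega(NMk/\Lambda)$.

For (ii), we use the reduction of [13], as does [1]. Process the bins in order, and let $\pi_i$ be the current utility of item $i$, initially $0$. At bin $j$, run the coarse version of Algorithm 1 with $\eta=0$ on the functions $(f_{ij}-\pi_i)^+$, which are again sigmoid. Move to bin $j$ every item whose modified utility is positive under the resulting allocation. The total utility increases by the value $G_j$ of this knapsack solution.

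Let $\pi_i^*$ be the final utilities, and let $V=\sum_i\pi_i^*=\sum_jG_j$. Suppose an optimal solution assigns the set $B_j$ to bin $j$, with allocations $t_{ij}$. The $\pi_i$ never decrease, so
$$\sum_{i\in B_j}\big(f_{ij}(t_{ij})-\pi_i^*\big)\le2G_j.$$
Summing over $j$ gives $\mathrm{OPT}-V\le2V$. □

## 5. Conclusions and Future Directions

We identified three costs of optimizing black-box sigmoid utilities: inspecting their convex parts, locating their time scales, and resolving their steep parts. For $\epsilon\le10^{-4}$, $\Lambda\ge96$ and $\min\{N,\log\Lambda\}\le1/\epsilon$, the sum of these costs is the evaluation complexity of the KP, up to an absolute constant.

Three questions remain open. We have not determined the complexity when both $N$ and $\log\Lambda$ exceed $1/\epsilon$. We proved the barrier at the factor $2$ for evaluations only, and not for inverse queries. Finally, our hard utilities are piecewise linear, and the lower bounds do not apply to known parametric families such as logistic curves. It would be useful to know which weaker shape assumptions already reduce the cost.

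## Appendix

### A-1. Proof of Lemma 6

*Evaluations only.* By Lemma 1, $\tau$ is a $0$-anchor. Say that $x\in X$ *passes* if $f(x)<2f(x/2)$. Then $x$ fails if $x\le\tau$ and passes if $x\ge2\tau$. At most one element of $X$ lies strictly between these values, so the outcome is monotone on $X$.

Binary search finds the smallest passing $z$ with $O(\log\log N)$ evaluations. Then $z\ge\tau$. Either $z=\min X\le1/N$, or $z/2$ fails and $z<4\tau$. If no point passes, then $\tau>1/2$ and we take $z=1$.

*With inverse queries.* Call $\alpha$ *low* if $w=f^\dagger(\alpha)$ is positive and $f(w)\ge\alpha w$. By (1), the set where $f'\ge\alpha$ is an interval. Hence $f(t)-\alpha t$ attains its maximum over $t\ge0$ at $0$ or at $f^\dagger(\alpha)$. So if $\alpha$ is not low, then $f(t)\le\alpha t$ for all $t\ge0$.

If $\epsilon$ is not low, then $w=1$ is an $\epsilon$-anchor with $\hat f=0$, and we take $z=1$.

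Suppose that $\epsilon$ is low. No $\alpha>\Lambda$ is low, so bisection over the numbers $\epsilon(1+\epsilon)^j$ finds a low $\alpha$ for which $(1+\epsilon)\alpha$ is not low. There are $O(\epsilon^{-1}\log(\Lambda/\epsilon))$ candidates, which gives the stated number of queries.

Put $w=f^\dagger(\alpha)$. If $w<\tau$, then every $t\in(w,\tau)$ satisfies $f'(t)\ge f(t)/t\ge f(w)/w\ge\alpha$, contrary to the definition of $w$. So $w\ge\tau$, and (2) holds for $x\ge w$.

The function $\hat f(t)=\min\{f(t),\alpha t\}$ lies between $f/(1+\epsilon)$ and $f$. By Lemma 1, $\hat f(t)/t$ is non-decreasing up to $\tau$ and equals $\alpha$ from $\tau$ to $w$. Thus $w$ is an $\epsilon$-anchor, and the smallest $z\in X$ with $z\ge w$ is an $\epsilon$-scale. □

### A-2. Proof of Lemma 7

Put $H=f(3y)+y$. For an interval $I=[a,a+h]$, let $\Delta(I)=f(a+h)-f(a)$. Let $I^-$ and $I^+$ be the adjacent intervals of length $h$, and let $rI$ be the closed concentric interval of length $rh$. Define
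$$\mu(I)=\min\{\Delta(I^-),\Delta(I^+)\},\qquad u(I)=\Delta(I)-\mu(I).$$
These quantities take four evaluations to compute.

Each of $I^-$ and $I^+$ has an interior point at which $f'\ge\mu(I)/h$. By (1), this inequality holds throughout $I$. Therefore the non-negative function $\ell(t)=f(a)+\mu(I)(t-a)/h$ satisfies $0\le f-\ell\le u(I)$ on $I$.

Starting from $[0,y]$, recursively bisect every interval with $u(I)>\epsilon H$. It remains to count the bisections. Since $u(I)\le\Lambda|I|$ and $H\ge y$, they occur only at depths below $\log(\Lambda/\epsilon)$.

*Intervals near the inflection point.* Call a dyadic subinterval $I$ of $[0,y]$ *near* if $c\in7I$. Each depth has at most $8$ near intervals, so they account for $O(\log(\Lambda/\epsilon))$ bisections.

*The other intervals.* Every other dyadic interval lies in a maximal dyadic interval $J$ that is not near. Such a $J$ either has a near parent, or equals $[0,y]$ and is the only maximal interval. Each depth therefore has at most $16$ of them.

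If $J$ has a near parent, every $p\in5J$ satisfies $|J|\le|p-c|\le14|J|$. A given point thus lies in $5J$ for at most four depths, and for at most six intervals at each depth. Since $5J\subseteq[-2y,3y]$, it follows that
$$\sum_J\Delta(5J)\le24H.\tag{A.1}$$

Fix $J$ and put $B_J=\Delta(5J)/(\epsilon H)$. The derivative $f'$ is monotone on $5J$. Comparing with its average on the first or the last fifth of $5J$ gives $f'\le\Delta(5J)/|J|$ on $3J$.

Divide $J$ into $n$ equal parts, where $n$ is a power of two. The increments of $f$ over these parts and their two outer neighbors form a monotone sequence in $[0,\Delta(5J)/n]$. The values $u(I)$ of the parts are consecutive differences of this sequence, so their sum is at most $\Delta(5J)/n$. At most $\min\{n,B_J/n\}$ of the parts are therefore bisected. Summing over $n=1,2,4,\dots$ gives at most $4\sqrt{B_J}$ bisections inside $J$.

There are at most $16(1+\log\Lambda)$ intervals $J$ of depth at most $\log\Lambda$. By (A.1) and the Cauchy–Schwarz inequality, their values $\sqrt{B_J}$ sum to $O(\sqrt{(\log\Lambda)/\epsilon})$. At a depth $d>\log\Lambda$ we have $B_J\le5\Lambda2^{-d}/\epsilon$. These depths contribute a geometric series with sum $O(1/\sqrt\epsilon)$. Since $\log(1/\epsilon)=O(1/\sqrt\epsilon)$, the total is as claimed. □

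### A-3. Proof of Lemma 8

Let $w_i$ and $\hat f_i$ be the anchor and the function associated with $z_i$ by Definition 1. Let $x_i$ be the largest $x$ with $i\in A_x$. Then $i\in A_x$ for every $x\in X$ between $z_i$ and $x_i$.

*Some optimal allocation satisfies $t_i\le4x_i$ for all $i$.* The optimal allocations form a compact set. Choose one that minimizes $\sum_i(t_i-4x_i)^+$, and suppose that $t_i>4x_i$ for some $i$. Write $x=x_i$ and $D_j=f_j(2x)-f_j(x)$.

Since $x<1$, item $i$ was eliminated in round $x$. That round therefore has $1/x$ survivors $j$, all with $D_j\ge D_i$. They share less than one unit of resource, so one of them has $t_j<x$. Move $\delta=x-t_j\le x$ units from $i$ to $j$.

Applying (2) to $f_j$ at $x$, with $t=t_j$ and with $t=2x$, shows that $j$ gains at least $f_j'(x)\delta\ge D_j\delta/x$. By (2), $f_i$ is concave on $[x,\infty)$, and the allocation of $i$ stays above $2x$. So $i$ loses at most $D_i\delta/x$. The new allocation is again optimal. It has a smaller value of $\sum_i(t_i-4x_i)^+$, because $j$ now receives $x\le4x_j$. This is a contradiction.

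*The anchors in the support have a small sum.* Maximize $\sum_i\hat f_i(t_i)$ over the feasible allocations with $t_i\le4x_i$ for all $i$. Among the maximizers, choose $\boldsymbol t$ with a smallest support $P$. By the first part,
$$\sum_if_i(t_i)\ge\sum_i\hat f_i(t_i)\ge(1-\eta)\mathrm{OPT}-\eta\ge(1-2\eta)\mathrm{OPT}.$$
If $P$ is empty, there is nothing more to prove. Otherwise let $i\in P$ minimize $r_j=\hat f_j(t_j)/t_j$ over $j\in P$.

Suppose that $\sum_{j\in P\setminus\{i\}}w_j\ge1$. Then $\sum_{j\in P\setminus\{i\}}(w_j-t_j)^+\ge t_i$. So all of $t_i$ can be distributed over $P\setminus\{i\}$ in amounts $\delta_j$, with every recipient ending at no more than $w_j\le4x_j$. Since $\hat f_j(t)/t$ is non-decreasing on $(0,w_j]$, each recipient gains at least $r_j\delta_j\ge r_i\delta_j$. The total gain is at least $r_it_i=\hat f_i(t_i)$, and $\hat f_i(0)=0$. We obtain a maximizer with smaller support, a contradiction.

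Hence $\sum_{j\in P}w_j\le2$, and so $\sum_{j\in P}z_j\le9$.

*Choice of the $y_j$.* For $j\in P$, let $y_j$ be the smallest element of $X$ with $y_j\ge z_j$ and $4y_j\ge t_j$. Then $y_j\le x_j$, so $j\in A_{y_j}$. By minimality, either $y_j=z_j$ or $y_j<t_j/2$. Therefore $\sum_{j\in P}y_j\le9+\frac12\le10$. □
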